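# A Self-Timed Distributed Accelerated Gradient Method for Every Doubly Stochastic Network with Infinite Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for distributed accelerated gradient methods require the network to mix at a prescribed speed. We show that no such speed is needed. For smooth convex costs and doubly stochastic weights, it suffices that the total weight crossing each cut of the network is infinite. This holds whenever repeated averaging reaches consensus from every starting round. Our method attains function value error $o(N(k)^{-2})$ at every agent, where $N(k)$ counts how many times every cut has carried unit weight by round $k$, and all iterates converge to one minimizer.

The agents work in synchronous rounds with exact arithmetic. They know the smoothness constant and nothing about the network. They send three vectors and four scalars per round and see only weighted averages of messages. With distinct labels they store a constant number of vectors. Identical deterministic agents achieve the same guarantees if they store their histories. We also prove that no linear scheme with common, predetermined coefficients has query points converging to a minimizer on all such networks.

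## 1. Introduction

We study the convex problem

$$\min_{x\in\mathbb R^n}\ \mathcal F(x)=\sum_{i=1}^m f_i(x),\tag{1}$$

in which each of $m\ge2$ agents can evaluate the gradient of its own cost $f_i$ only. In round $k$, agent $i$ receives the average of the agents' messages with weights $W_{ij}(k)$. The positive weights define a communication graph, which may change in every round.

Sharma, Narayanan and Balamurugan [21] gave an $o(1/k^2)$ rate and convergence of the iterates for a distributed Nesterov method, called DAG. They assumed that $W(k)$ tends geometrically to the complete averaging matrix, and they noted that this is restrictive. We ask how little can be assumed in its place. In particular, can a network that is merely able to reach consensus also optimize, and can it accelerate?

The difficulty is that a group of agents may be cut off for an arbitrarily long time. From the inside, such a group looks like a whole network. If it keeps iterating, it drifts towards the solution of the wrong problem.

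**Contributions:** We design the Self-timed Distributed Accelerated Gradient (SDAG) method. For doubly stochastic weights, we prove the following.

- If every cut carries infinite total weight and the costs are smooth and convex, SDAG has function value error $o(N(k)^{-2})$, increments $o(N(k)^{-1})$ and convergent iterates (Theorem 5). Intercommunication intervals may be unbounded, and positive weights may be arbitrarily small.
- If $m$ is known and one agent is designated in advance, a dimension-free $O(N(k)^{-2})$ bound holds at every round, with a constant polynomial in $m$ (Theorem 6).
- Under the same condition on cuts, a subgradient variant converges for nonsmooth Lipschitz convex costs (Theorem 7).
- The condition on cuts is necessary for every deterministic gradient method when positive weights are bounded below (Proposition 8). It is not sufficient for any linear scheme with common, predetermined coefficients (Proposition 9).

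**Paper organization:** Section 2 gives the model and compares it with earlier work. Section 3 describes SDAG, and Section 4 analyzes it. Section 5 contains the negative results.

**Notations:** The norm $\|\cdot\|$ is Euclidean, $V=\{1,\dots,m\}$, and $J=\frac1m\mathbf 1\mathbf 1^\top$. We write $\mathbf 1_S$ for an indicator vector and $e_j$ for a coordinate vector. For $x\in\mathbb R^m$, $\bar x$ is its mean and $\operatorname{osc}(x)=\max_i x_i-\min_i x_i$. We set $f=\mathcal F/m$ and denote the minimum values by $\mathcal F^\star$ and $f^\star$. Positive constants $c,C$ may depend on the run but not on time indices, and may change between lines.

## 2. Model and Assumptions

Rounds $k=1,2,\dots$ are synchronous and arithmetic is exact. Each agent $j$ sends a message $z^j$, and agent $i$ observes only $\sum_jW_{ij}(k)z^j$. It does not observe the weights or the individual messages.

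A *cut* is a nonempty proper subset $S\subset V$. Its *flow* in round $k$ is

$$\phi_k(S)=\sum_{i\in S,\ j\notin S}W_{ij}(k).$$

Our assumptions are as follows.

1. Problem (1) has a minimizer.
2. Each $f_i$ is convex with $L$-Lipschitz gradient.
3. Each $W(k)$ is nonnegative and doubly stochastic. In particular, $\phi_k(S)=\phi_k(V\setminus S)$.
4. For every cut $S$, $\sum_k\phi_k(S)=\infty$.

Call an interval of rounds a *sweep* if every cut has total flow at least $1$ during it. Let $N(a,b)$ be the largest number of disjoint sweeps in $(a,b]$, and put $N(k)=N(0,k)$. Then $N(a,b)\ge N(b)-N(a)-1$, and Assumption 4 says exactly that $N(k)\to\infty$. Our proofs concern a single run, so the matrices may be chosen adversarially in response to the agents' states.

Assumption 4 is the *infinite flow* property of Touri and Nedić [22]. It holds for every *ergodic* sequence, meaning one with $W(b)\cdots W(a+1)\to J$ as $b\to\infty$ for each $a$. Indeed, telescoping gives

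$$\|W(b)\cdots W(a+1)\mathbf 1_S-\mathbf 1_S\|_1\le2\sum_{a<k\le b}\phi_k(S).$$

Since $\|J\mathbf 1_S-\mathbf 1_S\|_1\ge1$, every tail of the series is at least $1/2$.

Much of the literature assumes conditions that make $N(k)$ grow linearly. One is the condition $W(k)\to J$ of [21]. Others are connectivity with weights bounded below, or a fixed contraction, over windows of bounded length [4, 16, 17]. Under a uniform contraction with known parameters, Li and Lin [12] obtain $O(1/k^2)$ for convex costs, and Kovalev et al. [11] obtain optimal rates for strongly convex costs. Recent work on row-stochastic weights [13] and slowly varying networks [7] also uses quantitative mixing assumptions.

Weaker timing assumptions are known in other models. Pairwise equalizing [14] handles strictly convex scalar costs, and Dykstra splitting [20] uses a strongly convex term and coordinated local updates. The method of [15] tolerates unbounded delays, using a central server and no acceleration. Anonymous dynamic networks can compute by exchanging growing histories when individual messages are visible [6]. We know of no earlier method with fixed-length messages that converges for general smooth convex costs under ergodicity alone, even without a rate.

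## 3. Self-timed Distributed Accelerated Gradient (SDAG) algorithm

SDAG separates communication *rounds*, indexed by $k$, from gradient *steps*, indexed by $t$. A clock driven by the network decides when each agent takes its next step. It plays the role of a synchronizer [2], without addressed messages or acknowledgements.

**The underlying recursion.** Fix $\alpha>3$ and $0<\gamma\le1/(4L)$, and set $\beta_t=t/(t+\alpha)$. Nesterov's recursion [19], driven by vectors $g_t$, is

$$x_t=y_t-\gamma g_t,\qquad y_{t+1}=x_t+\beta_t(x_t-x_{t-1}),\qquad y_1=x_0=0.\tag{2}$$

The map $(y_t,x_{t-1},g_t)\mapsto(y_{t+1},x_t,g_t)$ has matrix

$$R_t=\begin{pmatrix}1+\beta_t&-\beta_t&-(1+\beta_t)\gamma\\1&0&-\gamma\\0&0&1\end{pmatrix},\qquad\det R_t=\beta_t>0.$$

Let $\Psi_1=I$ and $\Psi_{t+1}=R_t\Psi_t$. The agents share the state of (2) pulled back by $\Psi_t^{-1}$, so messages from agents at different steps can be averaged. They feed it with gradient increments, as in dynamic averaging and gradient tracking [16, 24].

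**Ranks.** Agent $i$ has a rank $\rho_k^i\in[0,1]$. The network uses one of two rules.

- **Labels.** The ranks are constant in time and pairwise distinct. They can come from identifiers or, almost surely, from one private uniform random number per agent.
- **No labels.** Each agent records, in order, all real numbers it receives from the network and from its gradient oracle. Fix a common list in which every question "is my $p$-th recorded number greater than $r$?", for $p\in\mathbb N$ and $r\in\mathbb Q$, occurs infinitely often. In round $k$ the agent answers the $k$-th question with a bit $b_k^i$, using $0$ if that number has not arrived. It sets $\rho_k^i=\sum_{l\le k}3^{-l}b_l^i$.

Under the second rule, all agents run the same deterministic program from the same initial state.

> **Algorithm 1: SDAG (behavior at agent $i$)**
>
> **Input:** $L$, $\ 0<\gamma\le1/(4L)$, $\ \alpha>3$.
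>
> **Shared variables:** $z^i=(M,q,\tau,Q,u)\in\mathbb R^4\times\mathbb R^{3\times n}$.
>
> **Private variables:** scalars $\chi,H,t$ and vectors $g,v$. All variables start at zero.
>
> **for** $k=1,2,\dots$ **do**
>
> 1. *Average.* $z^i\leftarrow\frac12z^i+\frac12\sum_jW_{ij}(k)z^j$.
> 2. *Elect.* Let $\chi'=1$ if $\rho_k^i\ge M$, and $\chi'=0$ otherwise. Set $M\leftarrow\max\{M,\rho_k^i\}$, $\ q\leftarrow q+\chi'-\chi$, $\ \chi\leftarrow\chi'$.
> 3. *Move the clock.* Let $h=\max\{0,\ qH+\frac1{2+Q}-\tau\}$ if $\chi=1$, and $h=-H$ otherwise. Set $\tau\leftarrow\tau+h$, $\ H\leftarrow H+h$.
> 4. *Step.* If $\tau\ge t+1$, perform in order: $t\leftarrow t+1$, $\ v\leftarrow(e_1^\top\Psi_tu)^\top$, $\ \Delta\leftarrow\nabla f_i(v)-g$, $\ g\leftarrow g+\Delta$, $\ u\leftarrow u+\Psi_t^{-1}e_3\Delta^\top$, $\ Q\leftarrow Q+t^2\|\Delta\|^2$.
> 5. *Report* $v_k^i=v$.
>
> **end**

An agent with $\chi=1$ is a *pacemaker*. The variable $q$ estimates the fraction of pacemakers by averaging an indicator, as in gossip-based counting [10].

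Averaging conserves the sum of the clocks, so a pacemaker can infer their mean from the total $H$ that it has added. It keeps its own clock slightly above that mean. A group of other agents that is cut off holds the mean back, and therefore stops the clock.

The variable $Q$ slows the clock if the optimization becomes unstable. This follows the idea in adaptive control of tuning a gain by accumulated squared output [23].

## 4. Convergence analysis

Like [21], we view the method as a perturbation of Nesterov's scheme. We first establish mixing, then analyze the clock, and then bound the perturbation. Put

$$A(k)=\tfrac12(I+W(k)),\qquad\Phi(b,a)=A(b)\cdots A(a+1),\qquad\mu=1-m^{-2}.$$

The first lemma is a quantitative form of known consensus results [8, 22]. Its use of sorted partial sums follows [8].

**Lemma 1** *Under Assumption 3, $|\Phi_{ij}(b,a)-1/m|\le m\mu^{N(a,b)}$ for all $a\le b$.*

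*Proof.* Let $\sigma_r(x)$ be the sum of the $r$ smallest entries of $x$. It is symmetric, concave and positively homogeneous. Hence it is superadditive, and doubly stochastic matrices do not decrease it.

Let $(a,b]$ be a sweep and let $S$ be a cut of size $r$. We claim that

$$\sigma_r(\Phi(b,a)\mathbf 1_{V\setminus S})\ge1/4.\tag{3}$$

Otherwise, each vector $\Phi(k,a)\mathbf 1_{V\setminus S}$ with $a\le k\le b$ has $\sigma_r<1/4$ and $\sigma_{r+1}\ge1$. It therefore has $r$ entries below $1/4$, and all its other entries exceed $3/4$. An entry can at most halve in a round, so the small entries always occupy $S$. Their sum then rises by at least $\frac12\phi_k(S)(\frac34-\frac14)$ in round $k$. Over the sweep it rises by at least $1/4$, a contradiction.

Write any $x$ as a constant vector plus a nonnegative combination of indicators of its upper level sets. By superadditivity and (3), a sweep increases $\sigma_r(x)$ by at least a quarter of the gap between the $r$-th and $(r+1)$-th smallest entries. Thus a sweep decreases

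$$\Gamma(x)=\sum_{r=1}^{m-1}\bigl(r\bar x-\sigma_r(x)\bigr)$$

by at least $\operatorname{osc}(x)/4$. Each summand lies in $[0,m\operatorname{osc}(x)/4]$, so a sweep multiplies $\Gamma$ by at most $\mu$. No round increases $\Gamma$. Finally, $\max_i|x_i-\bar x|\le\Gamma(x)$ and $\Gamma(e_j)\le m$. ∎

Under Assumption 4, Lemma 1 and dominated convergence give the following fact.

**(F)** If $x(k)=A(k)x(k-1)+h(k)$ and $\sum_k\|h(k)\|<\infty$, then every entry of $x(k)$ converges to $\lim_k\bar x(k)$.

**Lemma 2** *Under Assumptions 3–4 and either rank rule, there are a nonempty set $P$ and a round $k_0$ such that the pacemakers are exactly $P$ from round $k_0$ on. All agents in $P$ receive the same data and hold the same variables in every round.*

*Proof.* Ranks are nondecreasing and bounded. Let $P$ consist of the agents with the largest limiting rank $\rho^\star$. With labels, $P$ is a singleton.

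Without labels, two ternary expansions with digits $0,1$ are ordered by their first differing digit. Hence the agents in $P$ have the same bits, and have the largest rank in every round. Equal bits imply equal recorded numbers. By induction over the rounds, these agents hold equal variables.

In either case, no value of $M$ exceeds the largest current rank. Thus every $p\in P$ is always a pacemaker, and $M_p\to\rho^\star$. The additions to $M$ are nonnegative and its mean is bounded, so they are summable. By (F), every $M_i$ tends to $\rho^\star$. An agent outside $P$ therefore eventually has $\chi=0$ forever. ∎

**Merging the pacemakers.** Replace the rows of $W(k)$ indexed by $P$ with their average. The new matrix is doubly stochastic. By Lemma 2, it generates exactly the same run.

A cut that does not split $P$ keeps its flow. If $S$ splits $P$, the common row contributes its mass outside $S$ to $\phi_k(S)$, and its mass inside $S$ to $\phi_k(V\setminus S)$. These two flows are equal, so

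$$\phi_k(S)\ge1/2\quad\text{whenever }S\text{ splits }P.\tag{4}$$

An interval containing two disjoint old sweeps is therefore a new sweep. It suffices to prove our rates for the new matrices, and **from now on in this section $W,\Phi,N$ refer to them**.

**The clock.** Let $\kappa_i(t)$ be the round of agent $i$'s $t$-th step, and let $t_k^i$ be its step count after round $k$. Let $Q_\infty\in[0,\infty]$ be the limit of the nondecreasing mean of $Q$. Define

$$\omega_{ij}(t,s)=\Phi_{ij}\bigl(\kappa_i(t),\kappa_j(s)\bigr)\,\mathbb 1\{\kappa_j(s)<\kappa_i(t)\}-\tfrac1m\mathbb 1\{s<t\}.$$

The first term is the weight with which agent $j$'s $s$-th addition to $u$ reaches agent $i$ at its $t$-th step. The second is the corresponding weight in a centralized computation. Always $|\omega_{ij}(t,s)|\le1$.

**Lemma 3** *Under Assumptions 3–4, every agent takes infinitely many steps, and the following hold for all $i,j$.*

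*(a) There are $C$ and $\lambda_0\in(0,1)$ such that $|\omega_{ij}(t,s)|\le C\lambda_0^{t-s}$ for $s<t$, and $\omega_{ij}(t,s)=0$ for $s>t+C$.*

*(b) If $Q_\infty<\infty$, then $t_k^i\ge cN(k)-C$.*

*(c) If $Q_\infty=\infty$, then for each $\lambda\in(0,1)$ there is $t_0$ with the following property. For $s,t\ge t_0$, we have $|\omega_{ij}(t,s)|\le\lambda^{t-s}$ if $s<t$, and $\omega_{ij}(t,s)=0$ if $s>t$.*

*Proof.* **Step 1: the clock equation.** Write

$$T(k)=\bar\tau(k),\qquad U(k)=\max_i\tau_i(k),\qquad D(k)=U(k)-T(k).$$

The algorithm preserves $\sum_i\tau_i=\sum_iH_i$ and $\sum_iq_i=\sum_i\chi_i$. Fix $p\in P$ and let $\pi=|P|/m$. From round $k_0$ on, agents outside $P$ have $H=0$. Hence $T=\pi H_p$, which is nonnegative and nondecreasing. Lemma 1 gives $q_p(k)=\pi(1+\zeta_k)$ with $|\zeta_k|\le C\mu^{N(k)}$.

Let $\theta_k\le1/2$ be the value of $1/(2+Q_p)$ used in round $k$, and put $\vartheta_k=\theta_k+\zeta_kT(k-1)$. For $k>k_0$, agents outside $P$ only average their clocks, while each $p\in P$ sets

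$$\tau_p(k)=\max\{(A(k)\tau(k-1))_p,\ T(k-1)+\vartheta_k\}.\tag{5}$$

Every $Q_i$ tends to $Q_\infty$. If the limit is finite, this is (F). If it is infinite, use $Q(k)\ge\Phi(k,a)Q(a)$ for each $a$. Consequently $\theta_k\to\theta_\infty:=1/(2+Q_\infty)$.

**Step 2: the clock cannot outrun the network.** By (5), $U(k)\le\max\{U(k-1),T(k-1)+\vartheta_k\}$. Equivalently,

$$T(k)-T(k-1)+D(k)\le\max\{D(k-1),\vartheta_k\}.\tag{6}$$

Suppose that $a\ge k_0$, $D(a)\le d$, and $\vartheta_k\le d$ on $(a,b]$. Then $D\le d$ on $[a,b]$, and $T$ rises by at most $d$ per round. Since $\sum_i(U-\tau_i)=mD$, we also have

$$\operatorname{osc}(\tau)\le md,\qquad T-md\le\tau_i\le T+d.\tag{7}$$

We claim that

$$T(b)-T(a)\le3md\,(N(a,b)+1).\tag{8}$$

First suppose that $(a,b]$ is not a sweep, and choose a cut $S$ with total flow below $1$. If $S$ splits $P$, then (4) gives $b-a\le1$, so $T$ rises by at most $d$.

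Otherwise we may assume $S\cap P=\emptyset$, passing to the complement if necessary. The sum of the clocks in $S$ rises by at most $\frac12\phi_k(S)\,md$ in round $k$. By (7),

$$|S|(T(b)-md)\le|S|(T(a)+d)+md/2.$$

Thus $T(b)-T(a)\le2md$ in both cases. Now split a general interval greedily into at most $N(a,b)$ shortest sweeps and a remainder that is not a sweep. Removing the last round from a shortest sweep leaves a non-sweep. This proves (8).

**Step 3: the error in $q$ is negligible.** Choose $k_1\ge k_0$ such that $|\zeta_k|(N(k)+1)\le1/(6m)$ for $k>k_1$. Set

$$\Lambda_k=\max_{k_1\le l\le k}\frac{T(l)}{N(l)+1}.$$

Step 2 applies on $(k_1,k]$ with $d=D(k_1)+\frac12+\Lambda_k/(6m)$. It gives $\Lambda_k\le C+\Lambda_k/2$. Hence $T(k)=O(N(k)+1)$, and so $\vartheta_k\to\theta_\infty$. By (6), $D$ is bounded.

**Step 4: the clock keeps moving.** For $k_0\le a<b$, the additions to the clocks during $(a,b]$ are nonnegative and total $m(T(b)-T(a))$. By (5) and Lemma 1,

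$$T(a)+\vartheta_b\le\tau_p(b)\le T(a)+m^2\mu^{N(a,b)}D(a)+m\,(T(b)-T(a)).\tag{9}$$

If $\theta_\infty>0$, it follows that, late in the run, a fixed number of sweeps raises $T$ by at least $\theta_\infty/(2m)$. Therefore

$$T(k)\ge cN(k)-C\qquad\text{if }Q_\infty<\infty.\tag{10}$$

If $Q_\infty=\infty$, some agent takes infinitely many steps, so $U$ is unbounded. Since $D$ is bounded, $T\to\infty$ in both cases. Every clock then tends to infinity, and every agent takes infinitely many steps.

**Step 5: locating the steps.** Fix $d\in(\theta_\infty,1)$. For some $k_2$ we have $\vartheta_k\le d$ for all $k>k_2$, and hence $U(k)\le\max\{U(k_2),T(k)+d\}$. Thus $D(k)\le d$ eventually, and Step 2 applies with this $d$ from some round on.

Let $k^*(t)$ be the first round $k\ge k_0$ with $T(k)\ge t+md$. For large $t$, (7) gives $\tau_i(k)\ge t$ whenever $k\ge k^*(t)$. Hence

$$\kappa_i(t)\le\max\{k^*(t),\ \kappa_i(t-1)+1\}.$$

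Since $T$ eventually rises by at most $d<1$ per round, $k^*(t)$ is eventually strictly increasing, and $k^*(t)-t\to\infty$. If $\kappa_i(t)>k^*(t)$ held for all large $t$, then $\kappa_i(t)-t$ would be eventually constant, which is impossible. So $\kappa_i(t)\le k^*(t)$ for some large $t$, and by induction for all later $t$. Using (7) for the lower bound, we obtain a $t_0$ such that

$$|T(\kappa_i(t))-t|\le2md\qquad(t\ge t_0,\ i\in V).\tag{11}$$

In particular, $t_k^i\ge T(k)-2md-1$ for large $k$. Together with (10), this proves (b).

Let $s,t\ge t_0$. If $s-t>4md$, then (11) gives $\kappa_j(s)>\kappa_i(t)$, so $\omega_{ij}(t,s)=0$. If $t-s>4md$, then $\kappa_j(s)<\kappa_i(t)$. In this case (8), (11) and Lemma 1 give

$$|\omega_{ij}(t,s)|\le m\,\mu^{(t-s-4md)/(3md)-1}.\tag{12}$$

This proves (a) for $s,t\ge t_0$. Indices below $t_0$ only change $C$, since each $\kappa_i$ is increasing.

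If $Q_\infty=\infty$, then $\theta_\infty=0$, so we may choose

$$d=\frac1{6m^3\log(2m/\lambda)}.\tag{13}$$

Now $4md\le1/2$. For $s<t$, the right side of (12) is at most $(2m\mu^{1/(6md)})^{t-s}\le\lambda^{t-s}$. This proves (c). ∎

**The perturbed Nesterov scheme.** Let $y_t^i$ be the point at which agent $i$ evaluates its $t$-th gradient. Put

$$g_t^i=\nabla f_i(y_t^i),\qquad g_0^i=0,\qquad\Delta_t^i=g_t^i-g_{t-1}^i.$$

For the analysis only, define $x_t,y_t$ by (2) with $g_t=\frac1m\sum_ig_t^i$. Set

$$\varepsilon_t=\max_i\|y_t^i-y_t\|,\quad G_t^2=\frac1m\sum_i\|\Delta_t^i\|^2,\quad X_t=\sum_{s\le t}s^2G_s^2,\quad Y_t=\sum_{s\le t}s^2\varepsilon_s^2.$$

The next lemma holds for arbitrary points $y_t^i$. It combines the energy arguments of [1, 3] with the inexact-oracle viewpoint of [5, 9]. We retain a dissipation term that controls $X_t$.

**Lemma 4** *Under Assumptions 1–2, let $x^\star$ be a minimizer and put $Z_t=\|x^\star\|^2/\gamma+LY_t$. There is $C_\alpha\ge1$, depending only on $\alpha$, such that*

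$$X_t\le G_1^2+C_\alpha LZ_t,\qquad t^2\bigl(f(y_t^i)-f^\star\bigr)\le C_\alpha Z_t.\tag{14}$$

*If $Y_t$ is bounded, then $f(y_t^i)-f^\star=o(t^{-2})$ and $\|y_{t+1}^i-y_t^i\|=o(t^{-1})$. In that case all the sequences $(y_t^i)_t$ converge to one minimizer.*

*Proof.* Define

$$B_t(x)=\frac1m\sum_i\bigl[f_i(x)-f_i(y_t^i)-\langle g_t^i,x-y_t^i\rangle\bigr].$$

Smoothness and convexity give

$$\frac1{2Lm}\sum_i\|\nabla f_i(x)-g_t^i\|^2\le B_t(x)\le L\|x-y_t\|^2+L\varepsilon_t^2.\tag{15}$$

The function $f-B_t$ is affine with gradient $g_t$. Apply the upper bound at $x_t$ and use $L\gamma\le1/4$. For every $x$ we obtain

$$f(x_t)\le f(x)-B_t(x)+\langle g_t,y_t-x\rangle-\tfrac{3\gamma}4\|g_t\|^2+L\varepsilon_t^2.\tag{16}$$

Let $w_t=1+t/(\alpha-1)$, so that $\beta_t=(w_t-1)/w_{t+1}$. Put

$$r_t=f(x_t)-f^\star,\qquad\delta_t=x_t-x_{t-1},\qquad\delta_0=0,\qquad\xi_t=x_t+(w_t-1)\delta_t.$$

Then $\xi_{t-1}=w_ty_t-(w_t-1)x_{t-1}$ and $\xi_t=\xi_{t-1}-\gamma w_tg_t$. Define the energy

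$$E_t=w_t^2r_t+\frac{\|\xi_t-x^\star\|^2}{2\gamma}.$$

Add $w_t(w_t-1)$ times (16) at $x_{t-1}$ to $w_t$ times (16) at $x^\star$. Since $w_{t-1}^2-w_t(w_t-1)\ge\frac{\alpha-3}{\alpha-1}w_t$, this gives

$$E_t+\tfrac{\alpha-3}{\alpha-1}w_tr_{t-1}+w_t(w_t-1)B_t(x_{t-1})+\tfrac\gamma4w_t^2\|g_t\|^2\le E_{t-1}+Lw_t^2\varepsilon_t^2.\tag{17}$$

We have $E_0\le\|x^\star\|^2/\gamma$. Summing (17) therefore bounds each of

$$\sum_{s\le t}s\,r_{s-1},\qquad\sum_{s\le t}s^2B_s(x_{s-1}),\qquad\gamma\sum_{s\le t}s^2\|g_s\|^2\tag{18}$$

by $Z_t$ times a constant depending only on $\alpha$.

For $t\ge2$, compare both $g_t^i$ and $g_{t-1}^i$ with $\nabla f_i(x_{t-1})$. By (15),

$$G_t^2\le4LB_t(x_{t-1})+4L^2\bigl(\gamma^2\|g_{t-1}\|^2+\varepsilon_{t-1}^2\bigr).$$

With (18), this proves the first bound in (14).

Next let $\mathcal E_t=w_t^2(r_t+\|\delta_t\|^2/(2\gamma))$. Use (16) at $x_{t-1}$ together with $\delta_t=\beta_{t-1}\delta_{t-1}-\gamma g_t$. This yields

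$$\mathcal E_t+\frac{2w_{t-1}-1}{2\gamma}\|\delta_{t-1}\|^2\le\mathcal E_{t-1}+(w_t^2-w_{t-1}^2)r_{t-1}+Lw_t^2\varepsilon_t^2.\tag{19}$$

By (18), $\mathcal E_t$ is at most $Z_t$ times a constant depending only on $\alpha$. Also $\|y_t^i-x_{t-1}\|\le\|\delta_{t-1}\|+\varepsilon_t$ and $\|\nabla f(x_{t-1})\|^2\le2Lr_{t-1}$. Hence

$$f(y_t^i)-f^\star\le2r_{t-1}+L(\|\delta_{t-1}\|+\varepsilon_t)^2.\tag{20}$$

This proves the second bound in (14).

Now suppose that $Y_t$ is bounded. The error terms in (17) and (19) are summable. Thus $E_t$ and $\mathcal E_t$ converge, and $\sum_tt\|\delta_t\|^2<\infty$. With (18), we get $\sum_t\mathcal E_t/t<\infty$, so $\mathcal E_t\to0$. Therefore $r_t=o(t^{-2})$ and $\|\delta_t\|=o(t^{-1})$. Since also $\varepsilon_t=o(t^{-1})$, both rates follow.

Finally, $\xi_t-x_t\to0$, so convergence of $E_t$ shows that $\|x_t-x^\star\|$ converges for every minimizer $x^\star$. The bounded sequence $x_t$ has a cluster point, which is a minimizer. Hence $x_t$ converges to that point, and so does every $y_t^i$. ∎

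We can now prove the main result.

**Theorem 5** *Suppose that Assumptions 1–4 hold. Run Algorithm 1 with $\alpha>3$, $0<\gamma\le1/(4L)$ and either rank rule. There is a minimizer $x^\star$ of (1) such that, for every agent $i$:*

1. $\mathcal F(v_k^i)-\mathcal F^\star=o(N(k)^{-2})$;
2. $\|v_{k+1}^i-v_k^i\|=o(N(k)^{-1})$;
3. $v_k^i\to x^\star$.

*In particular, these conclusions hold for every ergodic sequence of doubly stochastic matrices.*

*Proof.* Let $K(t,s)=e_1^\top\Psi_t\Psi_s^{-1}e_3$, so that $K(t,t)=0$. Unrolling (2) gives

$$y_t=\frac1m\sum_j\sum_{s<t}K(t,s)\Delta_s^j.$$

Unrolling the updates of $u$ and subtracting gives the exact error formula

$$y_t^i-y_t=\sum_j\sum_{s\ne t}\omega_{ij}(t,s)K(t,s)\Delta_s^j.\tag{21}$$

For $s<t$, $K(t,s)$ is the response of (2), started from rest, to a unit gradient applied from step $s$ on. Its velocity grows in magnitude by at most $\gamma$ per step, so $|K(t,s)|\le2\gamma(t-s)^2$. The matrices $R_t^{-1}$ are uniformly bounded, so $K(t,s)$ is also bounded on each strip $0<s-t\le C$. We will use $\sum_j\|\Delta_s^j\|\le mG_s$, and $t\le2s|t-s|$ for $s\ne t$.

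Observe that $Q_\infty=\lim_tX_t$. Suppose that this limit is infinite. For any $\lambda\in(0,1)$, parts (a) and (c) of Lemma 3 and formula (21) give, for $t\ge t_0$,

$$t\varepsilon_t\le4\gamma m\sum_{s<t}(t-s)^3\lambda^{t-s}\,sG_s+Ct^3\lambda_0^t.$$

The last term accounts for $s<t_0$. Young's convolution inequality now gives

$$Y_t^{1/2}\le\nu X_t^{1/2}+C,\qquad\nu=4\gamma m\sum_{l\ge1}l^3\lambda^l.\tag{22}$$

Choose $\lambda$ so that $C_\alpha L^2\nu^2\le1/4$. Substituting (22) into (14) yields $X_t\le C+X_t/2$, a contradiction.

Hence $Q_\infty<\infty$, which means that $(tG_t)$ is square summable. By Lemma 3(a) and (21), $(t\varepsilon_t)$ is bounded by the convolution of $(tG_t)$ with a summable sequence. So $Y_t$ is bounded, and Lemma 4 applies.

Once agent $i$ has taken a step, it reports $v_k^i=y_t^i$ with $t=t_k^i$. Its step count rises by at most one per round. By Lemma 3(b), $t_k^i\ge cN(k)-C$. All three conclusions follow. ∎

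Whenever $N(k)$ grows linearly, Theorem 5 gives the rates $o(1/k^2)$ and $o(1/k)$. This includes every fixed connected network and the setting of [21]. Bounded gradients are not needed.

The time needed to elect and count the pacemakers depends on the run. When this information is supplied in advance, the bound is uniform.

**Theorem 6** *Suppose that Assumptions 1–3 hold, $m$ is known, and one agent is designated as the only pacemaker. Omit the election, and fix $q=1/m$ and $\gamma=1/(4L)$. Replace $1/(2+Q)$ by a suitable constant $\theta(\alpha,m)$. Then, for every minimizer $x^\star$ and all $i,k$,*

$$\mathcal F(v_k^i)-\mathcal F^\star\le\frac{C(\alpha,m)}{(N(k)+1)^2}\Bigl(L\|x^\star\|^2+\frac1{mL}\sum_j\|\nabla f_j(0)\|^2\Bigr),$$

*where $C(\alpha,m)$ depends only on $\alpha,m$ and is polynomially bounded in $m$.*

*Proof.* Changing the matrices after round $k$ to $J$, we may assume infinite flow. In (22), choose $\lambda=c_\alpha/m$ with $c_\alpha$ so small that $C_\alpha L^2\nu^2\le1/4$. Let $\theta$ be the right side of (13).

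Now $D(0)=0$ and $\vartheta_k=\theta$ for every $k$. Steps 2, 4 and 5 of Lemma 3 apply from round $0$ with $d=\theta$. Since $\kappa_i(1)\le k^*(1)$, the bounds (11) and those of Lemma 3(c) hold with $t_0=1$. Consequently $y_1^i=0$, and (22) holds without its additive constant.

By (14), $X_t\le\frac43(G_1^2+4C_\alpha L^2\|x^\star\|^2)$. Also $LY_t\le X_t/(4C_\alpha L)$. Thus $Z_t$ is at most an absolute constant times $L\|x^\star\|^2+G_1^2/L$. The second bound in (14) gives the claim with $t_k^i+1$ in place of $N(k)+1$. When $t_k^i=0$, use $f(0)-f^\star\le L\|x^\star\|^2/2$.

Finally, by (9), every $\lceil m^2\log(2m^2)\rceil$ sweeps raise $T$ by at least $\theta/(2m)$. By (11), $t_k^i\ge T(k)-2$. So $(N(k)+1)/(t_k^i+1)$ is polynomially bounded in $m$. ∎

The exponent $2$ in Theorem 6 cannot be raised by any deterministic method using one gradient per agent per round. With $W(k)=J$ and identical costs, $N(k)\ge\lfloor k/2\rfloor$, while at most $mk$ gradients have been evaluated. The classical high-dimensional lower bound of order $L\|x^\star\|^2/(mk)^2$ then applies [18]. Theorem 5 concerns a fixed instance, so it is consistent with that bound.

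The clock does not depend on smoothness.

**Theorem 7** *Suppose that Assumptions 1, 3 and 4 hold, and that each $f_i$ is convex and Lipschitz. In Algorithm 1, take $u\in\mathbb R^n$, keep $Q=0$, and replace the updates made at a step by*

$$t\leftarrow t+1,\qquad v\leftarrow u,\qquad u\leftarrow u-t^{-2/3}g,\quad g\in\partial f_i(v).$$

*Then all $v_k^i$ converge to one minimizer of (1).*

*Proof.* Lemmas 2 and 3 are unchanged. Let $\eta_t=t^{-2/3}$, let $g_t$ be the mean of the agents' $t$-th subgradients, and put $y_t=-\sum_{s<t}\eta_sg_s$. Subgradients are bounded, so Lemma 3(a) gives

$$y_t^i-y_t=-\sum_{j,s}\omega_{ij}(t,s)\eta_sg_s^j=O(\eta_t).$$

The subgradient inequality and the Lipschitz property then give, for every minimizer $x^\star$,

$$\|y_{t+1}-x^\star\|^2\le\|y_t-x^\star\|^2-2\eta_t(f(y_t)-f^\star)+C\eta_t^2.$$

Since $\sum\eta_t^2<\infty=\sum\eta_t$, each distance $\|y_t-x^\star\|$ converges and $\liminf f(y_t)=f^\star$. Some cluster point is therefore a minimizer. The sequence $y_t$, and with it every $y_t^i$, converges to that point. ∎

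## 5. Counterexamples

We first show that Assumption 4 cannot be weakened under the customary lower bound on positive weights.

**Proposition 8** *Suppose that the $W(k)$ are doubly stochastic, their positive entries are bounded away from zero, and Assumption 4 fails. Consider any deterministic method that accesses the costs through finitely many gradient evaluations per round, with arbitrary messages along edges. On some instance satisfying Assumptions 1–2, some agent's iterates do not converge to a minimizer.*

*Proof.* Some cut $S$ has finite total flow, so no edge crosses it after some round $k_0$. Take $n=1$, choose $j\notin S$, and set all costs except $f_j$ to zero.

Answer agent $j$'s queries using a continuous piecewise linear derivative with finitely many pieces and slopes in $(0,L)$. It has a unique zero. Whenever a query hits that zero, first move the zero by a small local perturbation. The perturbation can preserve the slope condition and all earlier answers, since those answers are nonzero.

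After round $k_0$, perturb once more in the same way. This produces two costs with different unique minimizers that agree with every answer given so far. The agents in $S$ behave identically forever on these two instances, so they fail on one of them. ∎

Thus, among doubly stochastic sequences with positive weights bounded below, SDAG converges on every network on which any deterministic gradient method solves all instances.

We next show that the usual methods cannot be repaired by choosing their parameters more cautiously. In dimension one, a *linear scheme* has finite-dimensional states with $z_0^i=0$ and updates

$$y_k^i=c_k^\top z_{k-1}^i,\qquad\hat z^i=\bigl(z_{k-1}^i,\ f_i'(y_k^i)\bigr),\qquad z_k^i=\mathsf B_k\hat z^i+\mathsf C_k\sum_jW_{ij}(k)\hat z^j.$$

The coefficients and state dimensions are common to the agents and may depend on $k$, $L$ and $m$. With predetermined parameters, this class includes distributed gradient descent [17], DAG [21], the smooth multi-consensus methods of [4, 9], and gradient tracking with or without acceleration [12, 16].

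**Proposition 9** *Let $m=2$. For every linear scheme there are costs satisfying Assumption 2 whose sum has a unique minimizer, and an ergodic sequence $W(k)\in\{I,J\}$, such that the query points $y_k^1$ do not converge to that minimizer.*

*Proof.* First run the scheme with $f_1(x)=f_2(x)=x$. The two states are always equal, so this reference run does not depend on the network.

Suppose that its query points lie in some interval $[-R,R]$. Give both agents the derivative $\min\{1,\,1+L(x+R)\}$ and take $W(k)=J$. The run is unchanged, but the minimizer is $-R-1/L$.

Otherwise the reference run has unbounded query points. Take

$$f_1(x)=x,\qquad f_2(x)=x+\tfrac{\varrho}{2}x^2,\qquad0\le\varrho\le L.$$

Fix a finite prefix of matrices from $\{I,J\}$, and use $I$ afterwards. Agent 1's later query points are affine functions of its state at the end of the prefix. The states that give a bounded sequence form an affine subspace, possibly empty, that does not depend on $\varrho$.

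The actual state is a polynomial in $\varrho$. At $\varrho=0$ it is the state of the reference run, so it lies outside that subspace. It therefore lies inside for only finitely many $\varrho$.

There are countably many prefixes. Hence some $\varrho\in(0,L]$ makes the query points unbounded under isolation after every prefix. For $l=1,2,\dots$, use $I$ until $|y_k^1|\ge l$, and then use $J$ once. The resulting sequence is ergodic, the sum of the costs has a unique minimizer, and $(y_k^1)$ is unbounded. ∎

## 6. Conclusion

For smooth convex costs and doubly stochastic weights, infinite flow suffices for accelerated distributed optimization. SDAG attains the rate $o(N(k)^{-2})$ with convergent iterates and no knowledge of the network. Linear schemes with common, predetermined coefficients cannot guarantee even convergence of their query points in this generality.

Several restrictions remain. The clock relies on double stochasticity, and the analysis assumes exact arithmetic. The version without labels stores its history and uses ranks of growing precision. Theorem 5 is asymptotic, and the polynomial dependence on $m$ in Theorem 6 has not been optimized. We have not evaluated the method numerically.
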